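# Gate Reuse Limits Self-Calibrating Quantum Fault Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Syndrome measurements can recalibrate drifting gates, and Gong and Hu proved that the detection rate then converges at a speed independent of the code distance. We determine how far this independence extends to logical errors. We study fixed-schedule Clifford circuits of Pauli-twirled gates. Each gate has one control parameter, a background error $p>0$, and an optimum that drifts at speed at most $v$ within a range $R$. Let $\varepsilon_n=p+\min\{R^2,(nv)^{2/3}\}$. Suppose that the drift has had $R/v$ cycles to develop, and that $d$ consecutive faults of one gate cause an undetected logical error, as in lattice surgery. Then every controller and decoder fail with worst-case probability at least $(c\varepsilon_d)^{\lceil d/2\rceil}$. For local circuits of fault distance $d$ with $p+R^2$ below a constant, a simple controller matches this bound up to the constant $c$ and the circuit volume. Under the same conditions, a phenomenological CSS LDPC memory is governed by $\varepsilon_1$ instead, with a decoder not known to be efficient. In this regime, when $p\ll R^2$, memory tolerates drift speeds of order $p^{3/2}$ and lattice surgery only $p^{3/2}/d$. Circulating code blocks among hardware zones removes the penalty if transport is noiseless. We also show that, when a gate is used in every cycle of an arbitrarily long circuit, no controller reduces the drift contribution to the local stochastic noise parameter by more than a factor of four.

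## I. Introduction

The gates of a quantum computer drift during a long computation, and the detection events produced by quantum error correction (QEC) can be used to retune them [1–4]. Gong and Hu [5] gave this approach a rigorous basis. They showed that the detection rate is locally convex in the controls and that zeroth-order optimization minimizes it efficiently. For low-density parity-check (LDPC) codes, their convergence rate does not depend on the code distance.

The detection rate is a surrogate for the logical error rate. For independent faults of probability $\varepsilon$, the logical error at fault distance $d$ scales as $(C\varepsilon)^{d/2}$, so the two fall together. A feedback loop, however, does not produce independent faults. It is occasionally misled by its own data, and a gate then stays miscalibrated for many cycles. Such episodes barely affect an average, but they can dominate an exponentially small failure probability. Can distance-independent calibration be extended from the detection rate to the logical error rate?

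We show that the answer depends on how often a logical fault can reuse one physical gate. In a memory, a logical fault involves $d$ different gates, and the extension holds for weak local noise. In lattice surgery [6, 7], it can consist of $d$ uses of one measurement, and the extension fails for every controller. Up to constants, such an operation behaves as if the hardware drifted $d$ times faster. After a one-time drift, its calibration time is linear in $d$.

Timelike logical errors are known to be sensitive to persistent noise. Bombín [8] observed that repeated measurement is unreliable under time correlations, and proved that single-shot schemes tolerate them. Stability experiments [9] have exposed this sensitivity in simulation [10] and in hardware [11]. Aitchison et al. [12] study decoding with imperfectly known error rates. These works take the noise process as given. Here the noise is shaped by a controller, and we optimize over all controllers. Existing lower bounds for tracking a moving optimum [13, 14] concern mean loss, which does not determine the rare events relevant here. We know of no earlier matching bounds on the logical error of a calibration loop.

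The lower bound combines a change of measure with the classical fact that an interval has positive logarithmic capacity [15]. The upper bound uses simultaneous perturbation stochastic approximation (SPSA) [16], the local detector masks of Refs. [1, 2, 5], and sign updates [17]. Its main step is a bound on joint fault probabilities that accounts for the probes, for noisy neighbors, and for the effect of the faults on the controller.

## II. Gate reuse and logical error guarantees

Consider a Clifford circuit with a fixed schedule of $T$ cycles on $N$ physical gates. Gates include idles, preparations and measurements. Each is used at most once per cycle, and a use $x=(i,t)$ is called a *location*.

Gate $i$ has one Pauli error generator $P_i$. With control $\theta_{i,t}$ and optimum $\theta^*_{i,t}$, it suffers the rotation $e^{-\mathrm i\delta P_i}$, where $\delta=\theta_{i,t}-\theta^*_{i,t}$. It also suffers the error $P_i$ with probability $p$. After Pauli twirling, the location is faulty with probability

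$$
q(\delta)=p+(1-2p)\sin^2\delta ,\qquad 0<p\le \tfrac1{10}. \tag{1}
$$

Faults in one cycle are independent given the past and the current controls. This is the one-parameter coherent error model of Ref. [5] with a noise floor. A drift is *admissible* if it is fixed in advance and

$$
\theta^*_{i,0}=0,\qquad |\theta^*_{i,t}|\le R,\qquad |\theta^*_{i,t+1}-\theta^*_{i,t}|\le v ,
$$

where $0<R\le 1/10$ and $v>0$.

Let $F$ be the set of faulty locations. A *detector* is a set of locations, and its value is the parity of its intersection with $F$. It is reported at the end of a fixed cycle, no earlier than its last location. The logical effect of $F$ is an $\mathbb F_2$-linear function of $F$. A *logical fault* is a set $\ell$ that flips no detector and has nonzero logical effect. The *fault distance* $d$ is the least size of a logical fault.

A *controller* is any randomized rule that chooses the controls of each cycle from the detector values already reported. A *decoder* sees all detector values and the controller's randomness, and must output the logical effect of $F$. Neither sees the twirling Paulis. We write $P_{\rm fail}$ for the decoder's error probability. We write $P^*$ for the infimum, over controllers and decoders, of its worst case over admissible drifts.

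The results are expressed through the rates

$$
\varepsilon_n=p+\min\{R^2,(nv)^{2/3}\},\qquad \varepsilon_\infty=p+R^2 . \tag{2}
$$

Throughout, $c>0$ denotes an absolute constant.

### A. A lower bound for every controller

A *run* is a set of uses of one gate in consecutive cycles. Define

$$
\kappa(a)=p+\tfrac14(1-2p)\sin^2a .
$$

Let $\mathrm{Maj}_w(\kappa)$ be the error probability of a majority vote over $w$ bits, each flipped independently with probability $\kappa$, with ties broken by a fair coin.

**Theorem 1 (The cost of gate reuse).** *Let $\ell$ be a logical fault of size $w$ that is a disjoint union of $u$ runs, all after cycle $R/v$. For every controller, every decoder and every $a\in[0,R]$, some admissible drift gives*

$$
P_{\rm fail}\ \ge\ \exp\!\Big(-2wa^2-\frac{4ua^3}{3v}\Big)\,\mathrm{Maj}_w\big(\kappa(a)\big). \tag{3}
$$

*In particular, $P^*\ge(c\,\varepsilon_{w/u})^{\lceil w/2\rceil}$.*

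The theorem assumes no locality and places no bound on the controls. Its mechanism is as follows. An offset $a$ takes $a/v$ cycles to develop, and each cycle reveals $O(a^2)$ information about it. The offset therefore stays hidden with probability $e^{-O(a^3/v)}$. This cost is paid once per run, while the raised fault probability applies to every location of the run.

For a single run of length $d$ and $a=R$, Eq. (3) gives

$$
\liminf_{d\to\infty}\,(P^*)^{2/d}\ \ge\ 4e^{-4R^2}\kappa(R)\big(1-\kappa(R)\big). \tag{4}
$$

The right side does not depend on $v$. Equation (4) also survives a bounded number of extra gate applications per cycle, outside the run, in arbitrary quantum calibration experiments on spare qubits (Appendix A.3).

Threshold theorems usually assume *local stochastic* noise, meaning $\Pr(A\subseteq F)\le\eta^{|A|}$ for every set $A$ of locations. Holding all controls at zero achieves $\eta=p+(1-2p)\sin^2R$. Feedback can do little better.

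**Corollary 1 (At most a factor of four).** *For every controller and every run $A$ after cycle $R/v$, some admissible drift gives*

$$
\Pr(A\subseteq F)\ge e^{-4R^3/(3v)}\,\kappa(R)^{|A|}.
$$

*Hence a local stochastic parameter that is valid for all admissible drifts and arbitrarily long runs satisfies $\eta\ge p+\frac14(1-2p)\sin^2R$.*

A similar obstruction holds on average for random-walk drift, of the kind studied in Ref. [3].

**Theorem 2 (Diffusive drift).** *Suppose instead that the optima are independent Gaussian random walks from zero, with step variance $D>0$. Let $\ell$ be a logical fault of size $w$ that is a disjoint union of $u$ runs, all after cycle $D^{-1/2}$. Every controller and decoder have mean failure probability at least*

$$
\Big(c\,\big[p+\min\{1,(w/u)\sqrt D\}\big]\Big)^{\lceil w/2\rceil}.
$$

### B. A matching controller for local circuits

The upper bounds use a locality condition like that of Ref. [5].

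**Assumption 1 (Locality).** There is an integer $s\ge2$ with the following properties.

1. Each detector has at most $s$ locations. If it has one in cycle $t$, it is reported by the end of cycle $t+s-1$.
2. Each location lies in at least one and at most $s$ detectors.
3. Each gate shares detectors with at most $s$ other gates, called its *neighbors*.
4. Each gate is used at least once in any $s$ consecutive cycles.

The constants $K$, $C_0$, $C$ and $\varepsilon_*$ below depend only on $s$, and $C$ may change from line to line.

> **Algorithm 1: Sign SPSA with integer parameter $n\ge1$**
>
> Set $\lambda^2=p+(2Knv)^{2/3}$ and $\tau=\lceil Kn/\lambda^2\rceil$. If $\lambda>R$, hold every control at zero. Otherwise start with centers $\bar\theta_i=0$.
>
> **For** each epoch of $\tau$ cycles and each gate $i$:
>
> 1. In every cycle apply $\theta_{i,t}=\bar\theta_i+\lambda\zeta_{i,t}$, with independent uniform signs $\zeta_{i,t}$.
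> 2. Take $\lfloor\tau/(3s)\rfloor$ disjoint slots of $3s$ consecutive cycles. In the middle third of each, fix a use $x$ of gate $i$ and a detector containing $x$. Call this pair a *test*.
> 3. Let $S_i$ be the sum of $\zeta_x$ over the tests whose detector fires.
> 4. At the end of the epoch, replace $\bar\theta_i$ by $\bar\theta_i-4\lambda\operatorname{sgn}S_i$, clipped to $[-R,R]$.

For a set $A$ with $k_i$ uses of gate $i$, define

$$
|A|_n=\sum_i\min\{k_i,n\},\qquad d_n=\min_{\ell\text{ a logical fault}}|\ell|_n .
$$

Thus $d_1$ is the least number of distinct gates in a logical fault, and $d_d=d$.

**Theorem 3 (Fault statistics of the closed loop).** *Under Assumption 1, Algorithm 1 satisfies, for every admissible drift and every set $A$ of locations,*

$$
\Pr(A\subseteq F)\ \le\ \pi(A):=C_0^{|A|}\,\varepsilon_n^{|A|_n}\,\varepsilon_\infty^{|A|-|A|_n}. \tag{5}
$$

The bound is uniform in $N$ and $T$ and includes the faults caused by probing. With $n=1$, every detector fires with probability $O(\varepsilon_1)$ at every code size.

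**Theorem 4 (Logical error of the closed loop).** *Suppose that Assumption 1 holds and $p+R^2\le\varepsilon_*$. Call two locations adjacent if they share a detector, and let $V$ be the number of locations that lie in some connected logical fault. The following hold for every admissible drift.*

*(a) Algorithm 1, with the decoder of Appendix C.1, has $P_{\rm fail}\le V(C\varepsilon_n)^{d_n/2}$.*

*(b) Algorithm 1 with $n=d$, with a minimum-weight decoder, has $P_{\rm fail}\le V(C\varepsilon_d)^{\lceil d/2\rceil}$.*

### C. Calibration time after a one-time drift

Ref. [5] also treats an unknown optimum that stays fixed. For local codes, it reaches excess detection rate $\varepsilon$ in $O(\varepsilon^{-2})$ epochs at every distance. The corresponding logical guarantee behaves differently.

**Theorem 5 (Calibration time linear in the distance).** *Suppose that the optima $\theta_i^*\in[-R,R]$ are unknown and constant in time.*

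*(a) If some logical fault is a single run of length $d$, then for every controller and decoder some optima give*

$$
P_{\rm fail}\ge\big(c\,[p+\min\{R^2,d/T\}]\big)^{\lceil d/2\rceil}.
$$

*(b) Suppose that Assumption 1 holds, $p+R^2\le\varepsilon_*$ and $p\le\varepsilon\le R^2$. If no connected logical fault meets the first $Cd/\varepsilon$ cycles, then some controller, with minimum-weight decoding, has $P_{\rm fail}\le NV(C\varepsilon)^{\lceil d/2\rceil}$ for all optima.*

For circuits covered by both parts, with $NV$ polynomial in $d$ and $p\le\varepsilon\ll R^2$, reaching failure probability $O(\varepsilon)^{\lceil d/2\rceil}$ therefore takes $\Theta(d/\varepsilon)$ cycles.

## III. Memory and lattice surgery

Theorems 1 and 4 combine to give matching bounds.

**Corollary 2 (Optimal logical error).** *Suppose that Assumption 1 holds, $p+R^2\le\varepsilon_*$, and some logical fault $\ell$ of size $d$ lies after cycle $R/v$.*

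*(a) If $d_1=d$, then $(c\varepsilon_1)^{\lceil d/2\rceil}\le P^*\le V(C\varepsilon_1)^{d/2}$.*

*(b) If $\ell$ is a single run, then $(c\varepsilon_d)^{\lceil d/2\rceil}\le P^*\le V(C\varepsilon_d)^{\lceil d/2\rceil}$.*

Both cases occur in standard circuits. We use the phenomenological model in one error sector, with one gate for each data qubit and one for each check measurement, and with a perfect final round. Each experiment follows a warm-up of more than $R/v$ cycles. The warm-up obeys Assumption 1, carries no logical information and shares no detector with the experiment, so it does not contribute to $V$.

**Memory.** Take a CSS LDPC code of distance $d$ in this sector, with every qubit in some check. In any logical fault, the data qubits flipped an odd number of times support a nontrivial logical operator. There are at least $d$ of them, so $d_1=d$ and case (a) applies.

**Lattice surgery.** Merge two surface-code patches of distance $d\ge2$ for $d$ rounds. The fault distance is $d$ [6, 7]. To meet Assumption 1, let the seam gates act on fresh qubits with known outcomes outside the merge, and omit uses whose faults have no effect. Flipping the outcome of one new seam check in all $d$ rounds triggers no detector and inverts the measured logical parity. This fault is a single run, so case (b) applies.

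Define the effective error rate as $(P^*)^{2/d}$. For even $d$ and $V$ polynomial in $d$, Corollary 2 gives the following.

| | Memory | Lattice surgery |
|---|---|---|
| Effective error rate | $\Theta\big(p+\min\{R^2,v^{2/3}\}\big)$ | $\Theta\big(p+\min\{R^2,(dv)^{2/3}\}\big)$ |
| Largest $v$ with rate $O(p)$, for $p\ll R^2$ | $\Theta(p^{3/2})$ | $\Theta(p^{3/2}/d)$ |

Since Algorithm 1 with $n=1$ holds the detection rate at $O(\varepsilon_1)$ in both experiments, the detection rate does not reveal this difference.

The penalty can be removed by changing which hardware does the work. Walking circuits use a related idea against leakage [11, 18].

**Corollary 3 (Circulation restores distance independence).** *Take $M\ge sd$ copies of a circuit satisfying Assumption 1, and $M$ hardware zones of $N$ gates each. In cycle $t$, run copy $b$ on zone $b+t \pmod M$, with noiseless transport. If $p+R^2$ is below a constant depending on $s$, the combined circuit has $P^*\le MV(C\varepsilon_1)^{d/2}$.*

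*Proof.* Each gate now has at most $(s+1)(2s-1)$ neighbors, so Assumption 1 holds with $3s^2$ in place of $s$. Every logical fault contains a connected one (Appendix C.1). That one lies in a single copy and contains a connected set of $d$ locations. Their cycles differ by less than $M$, so they use $d$ distinct physical gates. Hence $d_1=d$, and Theorem 4(a) applies with $n=1$. ∎

## IV. Discussion

Our results are consistent with the theorems of Ref. [5], and they show how much of those theorems carries over to logical errors. In the model studied here, distance independence carries over when every logical fault needs $d$ distinct gates. It cannot carry over when one gate can supply a whole logical fault in consecutive cycles. No improvement of the optimizer, including a learned controller, changes this.

Several restrictions should be kept in mind. The bounds match only up to a constant in the effective error rate, and we have not optimized that constant. The logical upper bounds need $p+R^2$ to be small, so they concern error suppression below threshold and do not locate a threshold. The limit in Eq. (4) is approached only for $d\gg R^3/v$. For $d\lesssim R^3/v$, the relevant statement is the $(dv)^{2/3}$ law. We prove no matching upper bound for diffusive drift.

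It remains open whether an efficient decoder attains the memory bound, and whether one controller can be optimal for all $n$ at once. Our model also excludes gates with several coupled parameters, adaptive stopping [11], and error amplification inside the logical operation [4].

## Appendix A: Lower bounds for arbitrary controllers

A controller that faces two possible optima can try each in turn, which makes a long run of faults unlikely under both. We therefore use a continuum of optima, distributed so that no control is close to them in geometric mean.

### 1. A distribution of optima

Let $\varphi$ be uniform on $[0,\pi]$, and write $G[f]=\exp\mathbb E_\varphi\log f$ for $f\ge0$. This geometric mean is multiplicative and satisfies $G[f]\le\mathbb E_\varphi f$. Applying that inequality to $f/(f+f')$ and $f'/(f+f')$ gives

$$
G[f+f']\ge G[f]+G[f']. \tag{A1}
$$

For $0\le a\le1/10$, define

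$$
h_a(\varphi)=\arcsin(\sin a\cos\varphi).
$$

This variable is symmetric about zero and satisfies $|h_a|\le a$. Moreover,

$$
|\partial_ah_a|=\frac{|\cos a\cos\varphi|}{\sqrt{1-\sin^2a\cos^2\varphi}}\le1. \tag{A2}
$$

**Lemma 1.** *For every real $\theta$, both $G[q(\theta-h_a)]$ and $G[1-q(\theta-h_a)]$ are at least $\kappa(a)$. Their sum lies in $[e^{-2a^2},1]$.*

*Proof.* Put $\sigma=\sin a$. The logarithmic potential of the arcsine law is given by the classical formula [15]

$$
g(y):=G\big[|y-\sigma\cos\varphi|\big]=
\begin{cases}\sigma/2,&|y|\le\sigma,\\ \big(|y|+\sqrt{y^2-\sigma^2}\big)/2,&|y|>\sigma.\end{cases}
$$

Using $|y|\sqrt{y^2-\sigma^2}\ge y^2-\sigma^2$ in the second case, we find that

$$
g(y)^2\ge\max\{\sigma^2/4,\ y^2-3\sigma^2/4\}\quad\text{for all }y.
$$

The symmetry of $h_a$ and the identity $\sin(\theta-h)\sin(\theta+h)=\sin^2\theta-\sin^2h$ give

$$
G[\sin^2(\theta-h_a)]=G\big[|\sin^2\theta-\sigma^2\cos^2\varphi|\big]=g(\sin\theta)^2 .
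$$

Shifting $\theta$ by $\pi/2$ gives $G[\cos^2(\theta-h_a)]=g(\cos\theta)^2$.

Since $1-q(\delta)=p+(1-2p)\cos^2\delta$, Eq. (A1) bounds both geometric means below by $\kappa(a)$. It also bounds their sum below by

$$
2p+(1-2p)\big(1-\tfrac32\sigma^2\big)\ge1-\tfrac32a^2\ge e^{-2a^2}.
$$

The sum is at most one because $G\le\mathbb E_\varphi$. ∎

### 2. The change of measure

Fix the randomness of the controller and decoder. Let $P_B$ be the law of $F$ under a trajectory $B=(B_{i,t})$ of optima. Given an *envelope* $a_{i,t}\in[0,1/10]$, let $H_\varphi$ be the trajectory with entries $h_{a_{i,t}}(\varphi)$.

**Lemma 2.** *Suppose that the envelope equals $a$ on a logical fault $\ell$ of size $w$. For every $B$ there is a probability distribution $Q$ such that*

$$
G\big[P_{B+H_\varphi}(F)\big]\ge\exp\Big(-2\sum_xa_x^2\Big)Q(F)\quad\text{for all }F,
$$

*and the decoder fails with probability at least $\mathrm{Maj}_w(\kappa(a))$ under $Q$.*

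*Proof.* For fixed $F$, the controls are determined and do not depend on $\varphi$. With $q_x=q(\theta_x-B_x-h_{a_x})$, we therefore have

$$
G\big[P_{B+H_\varphi}(F)\big]=\prod_{x\in F}G[q_x]\prod_{x\notin F}G[1-q_x]. \tag{A3}
$$

Put $\tilde q_x=G[q_x]/(G[q_x]+G[1-q_x])$. It depends only on detectors reported before the cycle of $x$. Let $Q$ be the law of the process that has fault probabilities $\tilde q_x$. Lemma 1 gives the claimed inequality. It also gives $\kappa\le\tilde q_x\le1-\kappa$ for $x\in\ell$, where $\kappa=\kappa(a)$.

Sample $Q$ using independent uniform variables $U_x\in[0,1]$ and independent Bernoulli($\kappa$) bits $f_x$ for $x\in\ell$. A location $x\notin\ell$ is faulty if $U_x<\tilde q_x$. At $x\in\ell$ the fault bit is

$$
f_x\oplus\mathbf 1\Big\{U_x<\frac{\tilde q_x-\kappa}{1-2\kappa}\Big\},
$$

which equals one with probability $\tilde q_x$.

Fix $U$ and replace $f$ by its complement $\bar f$. We claim that $F$ becomes $F\oplus\ell$. Suppose this holds before cycle $t$. Every detector reported so far lies entirely before cycle $t$ and meets $\ell$ evenly, so its value is unchanged. The numbers $\tilde q_x$ in cycle $t$ are then unchanged, which proves the claim by induction.

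The two fault sets have the same detector values and different logical effects. The decoder errs on at least one of them. Its error probability is thus at least

$$
\tfrac12\sum_f\min\{\Pr(f),\Pr(\bar f)\}=\mathrm{Maj}_w(\kappa). \qquad∎
$$

We will also use the elementary bounds

$$
\mathrm{Maj}_w(\kappa)\ge\tfrac12\kappa^{\lceil w/2\rceil},\qquad \kappa(a)\ge(p+a^2)/6. \tag{A4}
$$

### 3. Drift of bounded speed

*Proof of Theorem 1.* Let $\ell_i$ be the set of cycles in which $\ell$ uses gate $i$. Choose

$$
a_{i,t}=\big(a-v\operatorname{dist}(t,\ell_i)\big)_+ , \tag{A5}
$$

with $a_{i,t}=0$ if $\ell_i$ is empty. This envelope vanishes at $t=0$ and changes by at most $v$ per cycle. By Eq. (A2), every $H_\varphi$ is admissible. Each run contributes at most two ramps, so

$$
\sum_{x\notin\ell}a_x^2\le2u\sum_{j\ge1}(a-jv)_+^2\le\frac{2ua^3}{3v}. \tag{A6}
$$

Apply Lemma 2 with $B=0$, use $\mathbb E_\varphi\ge G$, and sum over the sets $F$ on which the decoder fails. This proves Eq. (3) on average over $\varphi$. Now average over the randomness of the controller and decoder, and choose a value of $\varphi$ that is at least as bad as the average.

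For the last claim, take $a=\min\{R,(wv/u)^{1/3}\}$. The exponential factor is then at least $e^{-2w}$, and Eq. (A4) applies. ∎

Equation (4) follows from the standard limit $\mathrm{Maj}_d(\kappa)^{2/d}\to4\kappa(1-\kappa)$.

*Proof of Corollary 1.* Use Eq. (A5) with $A$ in place of $\ell$ and $a=R$. In Eq. (A3), for $F\supseteq A$, bound each factor in $A$ below by $\kappa(R)$, and normalize the other factors as in Lemma 2. The normalized products sum to one over $F\supseteq A$, because they describe a process in which the locations of $A$ are always faulty. By Eq. (A6), normalization costs a factor of at least $e^{-4R^3/(3v)}$. Average and choose $\varphi$ as before. The bound on $\eta$ follows by letting $|A|\to\infty$. ∎

**Additional calibration experiments.** Suppose that, for each $(i,t)\notin\ell$, gate $i$ may also be applied up to $b$ times in cycle $t$, untwirled, in arbitrary experiments on spare qubits. Their outcomes go to the controller and decoder. We use the classical simulation idea of Ref. [19]. With $U=e^{-\mathrm i\delta P_i}$, the error channel of one application is

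$$
\rho\mapsto(1-2p)\,U\rho U^\dagger+2p\cdot\tfrac12(\rho+P_i\rho P_i).
$$

Its second branch does not depend on $\delta$. At most $2uba/v$ applications occur where the envelope (A5) is nonzero. Condition on all of them taking the second branch. The experiments then do not depend on $\varphi$, so the controller can simulate them with its own randomness. Hence Eq. (3) holds with the extra factor $(2p)^{2uba/v}$, which leaves Eq. (4) unchanged.

### 4. Diffusive and one-time drift

*Proof of Theorem 2.* Use the envelope (A5) with $a\sqrt D$ in place of $v$. It vanishes at $t=0$. For trajectories starting at zero, put

$$
\langle H,B\rangle=D^{-1}\sum_{i,t}(H_{i,t}-H_{i,t-1})(B_{i,t}-B_{i,t-1}).
$$

The envelope has increments at most $a\sqrt D$ and total variation at most $2ua$. By Eq. (A2), $\langle H_\varphi,H_\varphi\rangle\le2ua^2/\sqrt D$.

Let $B$ be the Gaussian drift. Shifting its density gives, for each $\varphi$,

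$$
\mathbb E_BP_B(F)=\mathbb E_B\Big[P_{B+H_\varphi}(F)\,e^{-\langle H_\varphi,B\rangle-\langle H_\varphi,H_\varphi\rangle/2}\Big].
$$

Average over $\varphi$ inside $\mathbb E_B$ and use $\mathbb E_\varphi\ge G$. The linear term vanishes because $\mathbb E_\varphi H_\varphi=0$. Thus

$$
\mathbb E_BP_B(F)\ge e^{-ua^2/\sqrt D}\ \mathbb E_B\,G\big[P_{B+H_\varphi}(F)\big].
$$

Lemma 2 and Eq. (A6) bound the mean failure probability below by

$$
\exp\Big(-2wa^2-\frac{7ua^2}{3\sqrt D}\Big)\mathrm{Maj}_w(\kappa(a)).
$$

Take $a^2=\min\{1/100,(w/u)\sqrt D\}$ and apply Eq. (A4). ∎

*Proof of Theorem 5(a).* Take the envelope equal to $a$ at all times on the gate of the run, and zero elsewhere, with $a^2=\min\{R^2,d/T\}$. Each $H_\varphi$ is constant in time, and $\sum_xa_x^2\le d$. Apply Lemma 2 with $B=0$, and conclude as in Theorem 1. ∎

## Appendix B: Fault statistics of the controller

We prove Theorem 3 with

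$$
\gamma=\frac{4^{-s}}{144s^3},\qquad K=\frac{60s}{\gamma}.
$$

If $\lambda>R$, the faults are independent with probabilities at most $\varepsilon_\infty$. Either $\varepsilon_n=\varepsilon_\infty$, or $R^2<\lambda^2\le C\varepsilon_n$. In both cases $\varepsilon_\infty\le C\varepsilon_n$, and Eq. (5) follows. We may therefore assume $\lambda\le R$. Then

$$
p\le\lambda^2\le C\varepsilon_n,\qquad v\tau\le 2Knv/\lambda^2\le\lambda,\qquad q_x\le p+9R^2<\tfrac14, \tag{B1}
$$

where $q_x$ is the fault probability at $x$ under the applied control.

### 1. Forced faults and excess miscalibration

The faults in $A$ influence later controls. To account for this, let $\mathbb E^A$ denote expectation for the process in which every location of $A$ is forced to be faulty, with all other rules unchanged. Comparing the probabilities of individual histories gives

$$
\Pr(A\subseteq F)=\mathbb E^A\prod_{x\in A}q_x. \tag{B2}
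$$

All probabilities in the rest of this appendix refer to the forced process.

Call a test *dirty* if its detector meets $A$. Call a pair (gate, epoch) *spoiled* if it has more than $n$ dirty tests. These notions are deterministic. Each location lies in at most $s$ detectors, and each detector serves at most $s$ tests. If $r_i$ is the number of spoiled epochs of gate $i$, then

$$
\sum_ir_i\le s^2|A|/n. \tag{B3}
$$

Number the epochs $m=0,1,\dots$, and let $\bar\theta_{i,m}$ be the center during epoch $m$. A badly calibrated neighbor can drown out the signal of a gate. We therefore measure the error of each gate relative to those of its neighbors $j\sim i$:

$$
z_{i,m}=\frac{|\bar\theta_{i,m}-\theta^*_{i,m\tau}|}{\lambda},\qquad
y_{i,m}=z_{i,m}-4-\frac1{5s}\sum_{j\sim i}z_{j,m}. \tag{B4}
$$

Gate $i$ makes a *misstep* in epoch $m$ if $y_{i,m}>0$ and $\operatorname{sgn}S_i\ne\operatorname{sgn}(\bar\theta_{i,m}-\theta^*_{i,m\tau})$.

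**Lemma 3 (Missteps are rare).** *Suppose that $p\le\lambda^2\le R^2$ and $\tau=\lceil Kn/\lambda^2\rceil$. Suppose also that the centers and optima lie in $[-R,R]$, and that each optimum moves by at most $\lambda$ during epoch $m$. If $(i,m)$ is not spoiled, a misstep has probability at most $e^{-8n}$ given the earlier epochs.*

*Proof.* Assume $y_{i,m}>0$ and, by symmetry, $\bar\theta_{i,m}>\theta^*_{i,m\tau}$. Write $z=z_{i,m}$. Then $z>4$, and $z_{j,m}\le5sz$ for every neighbor $j$.

Given the earlier epochs, the pairs (sign, fault bit) at the locations of this epoch are independent. Consider a test $(x,\mathcal D)$ that is not dirty, and put $Y=\zeta_x\mathbf 1\{\mathcal D\text{ fires}\}$. The offset $b=\bar\theta_{i,m}-\theta_x^*$ lies in $[\frac34z\lambda,\frac15]$. Writing the indicator as $\frac12\big(1-(-1)^{|F\cap\mathcal D|}\big)$ gives

$$
\mathbb EY=\tfrac12(1-2p)\sin(2b)\sin(2\lambda)\prod_{x'\in\mathcal D\setminus\{x\}}\mathbb E(1-2q_{x'})\ \ge\ 2^{-s}z\lambda^2 .
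$$

Here the factor before the product is at least $\frac32b\lambda$, and each factor in the product is at least $\frac12$.

Every location of $\mathcal D$ has $|\delta|\le\lambda(5sz+2)$. A union bound gives

$$
\mathbb EY^2\le s\lambda^2\big(1+(5sz+2)^2\big)\le36s^3z^2\lambda^2 .
$$

Take $\beta=2^{-s}/(72s^3z)\le1$. Since $|Y|\le1$,

$$
\mathbb Ee^{-\beta Y}\le1-\beta\,\mathbb EY+\beta^2\,\mathbb EY^2\le e^{-\gamma\lambda^2}.
$$

Each test detector lies inside its own slot, so these variables $Y$ are independent. There are at least $\tau/(6s)-n$ of them, and the dirty tests contribute at least $-n$ to $S_i$. Markov's inequality now gives

$$
\Pr(S_i\le0)\le\exp\Big(\beta n-\gamma\lambda^2\Big(\frac{\tau}{6s}-n\Big)\Big)\le\exp\Big(2n-\frac{\gamma Kn}{6s}\Big)=e^{-8n}. \qquad∎
$$

### 2. Comparison with independent random walks

The next step is a drift argument in the style of Ref. [20]. Let $\xi_{i,m}$ indicate a misstep at a pair that is not spoiled, and define

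$$
X_{i,m}=\max_{0\le m'\le m}\ \sum_{l=m'}^{m-1}(8\xi_{i,l}-2)\ \ge 0.
$$

Each $z_{i,m}$ changes by at most $5$ per epoch, so $y_{i,m}$ increases by at most $6$. If $y_{i,m}>0$ and there is no misstep, the center moves $4\lambda$ toward the optimum without overshooting. Then $z_{i,m}$ decreases by at least $3$, and $y_{i,m}$ by at least $2$, whatever the neighbors do. Since $y_{i,0}=-4$, summing from the last epoch with $y_i\le0$ gives

$$
y_{i,m}\le6+8r_i+X_{i,m}. \tag{B5}
$$

**Lemma 4 (Joint exponential moment).** *Let $\omega_{i,m}\ge0$ be deterministic weights with $\sum_m\omega_{i,m}\le2n$ for every $i$, and let $\Omega$ be their total. With $\alpha=1/(2s^2+2)$,*

$$
\mathbb E^A\exp\Big(\alpha\sum_{i,m}\omega_{i,m}X_{i,m}\Big)\le2^{\Omega/2}.
$$

*Proof.* Color the gates with $s^2+1$ colors so that two gates of one color are not neighbors and have no common neighbor. Given the earlier epochs, $\xi_{i,m}$ depends only on the signs and faults at $i$ and its neighbors. Within one color, these indicators are therefore conditionally independent, and each has mean at most $e^{-8n}$.

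Coupling one epoch at a time, we can dominate all indicators of that color by independent Bernoulli($e^{-8n}$) variables. Let $\hat X_{i,m}\ge X_{i,m}$ be the corresponding walks. They are independent for different gates. Bounding the maximum by a sum gives

$$
\mathbb Ee^{n\hat X_{i,m}}\le\sum_{l\ge0}(2e^{-2n})^l\le2 .
$$

The exponents $\omega_{i,m}/(2n)$ sum to at most one over $m$. Hölder's inequality therefore gives

$$
\mathbb E\exp\Big(\tfrac12\sum_m\omega_{i,m}\hat X_{i,m}\Big)\le2^{\sum_m\omega_{i,m}/(2n)}.
$$

The product of these bounds over one color is at most $2^{\Omega/2}$. A second application of Hölder's inequality, over the $s^2+1$ colors, proves the lemma. ∎

### 3. Proof of Theorem 3

Choose $A'\subseteq A$ with $\min\{k_i,n\}$ uses of each gate $i$, so that $|A'|=|A|_n$. For a use $x$ of gate $i$ in epoch $m$, write $z_x=z_{i,m}$. By Eq. (B1),

$$
q_x\le\lambda^2\big(1+(z_x+2)^2\big)\le C\varepsilon_ne^{\alpha z_x}.
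$$

Use this bound on $A'$, and use $q_x\le9\varepsilon_\infty$ on $A\setminus A'$. By Eq. (B2), it remains to prove

$$
\mathbb E^A\exp\Big(\alpha\sum_{x\in A'}z_x\Big)\le C^{|A|}. \tag{B6}
$$

Let $W$ be the adjacency matrix of the neighbor graph, and put $\Gamma=\sum_{k\ge0}\big(W/(5s)\big)^k$. This matrix is symmetric and entrywise nonnegative, with row sums at most $5/4$. Inverting Eq. (B4) and applying Eq. (B5) gives

$$
z_{i,m}=\sum_j\Gamma_{ij}(4+y_{j,m})\le\sum_j\Gamma_{ij}(10+8r_j+X_{j,m}).
$$

Let $\omega_{j,m}$ be the sum of $\Gamma_{ij}$ over the locations $(i,t)\in A'$ in epoch $m$. Each gate occurs at most $n$ times in $A'$, so $\sum_m\omega_{j,m}\le2n$. The total weight is at most $2|A|$. With Eq. (B3), we obtain

$$
\sum_{x\in A'}z_x\le(20+16s^2)|A|+\sum_{j,m}\omega_{j,m}X_{j,m}.
$$

Lemma 4 now gives Eq. (B6). ∎

## Appendix C: Logical error guarantees

### 1. Time-dependent drift

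We use the cluster counting of Refs. [21, 22]. In a graph of maximum degree $\Delta$, at most $(e\Delta)^w$ connected sets of size $w$ contain a given vertex. The graph of locations has degree at most $s^2$. The number of pairs $(\ell,A)$, with $\ell$ a connected logical fault of size $w$ and $A\subseteq\ell$, is therefore at most

$$
V(2es^2)^w. \tag{C1}
$$

Every logical fault has a connected component that is itself a logical fault. Indeed, a detector meets at most one component, so no component flips a detector. By linearity, some component has nonzero logical effect.

*Proof of Theorem 4(a).* Call a fault set $F$ *plausible* if

$$
\pi(F\cap\ell)>\pi(\ell\setminus F)\quad\text{for every connected logical fault }\ell .
$$

The decoder outputs the logical effect of any plausible set consistent with the detectors. If there is none, its output is arbitrary.

Two plausible sets $F,F'$ with the same detector values have the same logical effect. Otherwise some component $\ell$ of $F\oplus F'$ is a logical fault. The sets $F\cap\ell$ and $F'\cap\ell$ partition $\ell$, and each would have a larger value of $\pi$ than the other.

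The decoder therefore fails only if the true fault set is implausible. In that case $A\subseteq F$ for some pair $(\ell,A)$ with $\pi(A)\le\pi(\ell\setminus A)$. Let $w=|\ell|$. Since $|A|_n+|\ell\setminus A|_n\ge|\ell|_n\ge d_n$ and $\varepsilon_n\le\varepsilon_\infty$,

$$
\pi(A)\le\sqrt{\pi(A)\,\pi(\ell\setminus A)}\le C_0^{w/2}\varepsilon_n^{d_n/2}\varepsilon_\infty^{(w-d_n)/2}.
$$

Theorem 3 and Eq. (C1) give

$$
P_{\rm fail}\le V\sum_{w\ge d_n}\big(2es^2\sqrt{C_0}\big)^w\,\varepsilon_n^{d_n/2}\,\varepsilon_\infty^{(w-d_n)/2}.
$$

For small enough $\varepsilon_*$, the series has ratio at most $1/2$, which proves the claim. ∎

*Proof of Theorem 4(b).* Let $\hat F$ be a smallest set with the observed detector values. If decoding fails, some component $\ell$ of $F\oplus\hat F$ is a logical fault. Since $|\hat F|\le|\hat F\oplus\ell|$, at least half of $\ell$ lies in $F$.

Put $k_0=\lceil d/2\rceil$. Suppose that, for some $\eta$, every subset $A$ of a connected logical fault with $|A|\ge k_0$ satisfies

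$$
\Pr(A\subseteq F)\le\eta^{k_0}(C\varepsilon_\infty)^{|A|-k_0}. \tag{C2}
$$

For small enough $\varepsilon_*$, Eq. (C1) then gives

$$
P_{\rm fail}\le V\sum_{w\ge d}(2es^2)^w\,\eta^{k_0}(C\varepsilon_\infty)^{\lceil w/2\rceil-k_0}\le V(C\eta)^{k_0}. \tag{C3}
$$

Finally, $|A|_d\ge\min\{|A|,d\}\ge k_0$. Theorem 3 with $n=d$ therefore gives Eq. (C2) with $\eta=C_0\varepsilon_d$. ∎

### 2. One-time drift

*Proof of Theorem 5(b).* Put $\lambda_j=2^{-j}R$, and let $J$ be the largest index with $\lambda_J^2\ge\varepsilon$. Start with all centers at zero. In stage $j=0,\dots,J$, run three epochs of steps 1–4 of Algorithm 1 with

$$
\lambda=\lambda_j,\qquad n=n_j:=d(J-j+1),\qquad \tau=\lceil Kn_j/\lambda_j^2\rceil .
$$

Afterwards, hold each control at its center. The stages take at most

$$
\frac{6Kd}{\varepsilon}\sum_{k\ge0}(k+1)4^{-k}\le\frac{11Kd}{\varepsilon}
$$

cycles. By Lemma 3 with $A=\emptyset$, stage $j$ contains a misstep with probability at most $3Ne^{-8n_j}$.

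Let $Z=\max_iz_i$, in units of the current $\lambda_j$, and consider an epoch without missteps. A gate with $y_i>0$ reduces $z_i$ by $4$. Any other gate has $z_i\le4+Z/5$ and moves by at most $4$. The new maximum is thus at most $\max\{Z-4,\ 8+Z/5\}$.

Three such epochs take $Z\le24$ to $Z\le12$, and halving $\lambda$ restores $Z\le24$. Initially $Z\le1$. If there is no misstep at all, every final error is therefore at most $12\lambda_J$. If the first misstep is in stage $j$, each error is at most $24\lambda_j$ when that stage starts. Each center then moves by at most $24\lambda_j$ in total, so every final error is at most $48\lambda_j$.

Condition on the calibration history, and set $j=J$ if there was no misstep. The later faults are independent, with probabilities at most $\min\{C4^{J-j}\varepsilon,\ 4\varepsilon_\infty\}$. All connected logical faults lie in this later period, so Eq. (C2) holds with $\eta=C4^{J-j}\varepsilon$. Averaging Eq. (C3) gives

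$$
P_{\rm fail}\le V(C\varepsilon)^{k_0}\Big(1+3N\sum_{k\ge0}4^{kd}e^{-8d(k+1)}\Big)\le NV(C\varepsilon)^{\lceil d/2\rceil}. \qquad∎
$$
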